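# Worst-Case and Smoothed Analysis of Detecting Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncation detection asks whether samples come from a known distribution $Q$ on $\mathbb R^d$, or from $Q$ conditioned on an unknown set that misses a $\beta$ fraction of its mass. For degree-$k$ polynomial threshold functions, De, Li, Nadimpalli, and Servedio [DLNS24, STOC] showed that $O(d^{k/2})$ samples suffice when $Q$ is a hypercontractive product distribution. This is the square root of the cost of learning the set. Lee, Mehrotra, and Zampetakis [LMZ26, STOC] handle general distributions by learning the set from positive samples, and they lose this saving.

We ask whether the loss can be avoided. We show that it cannot in the worst case, and that very mild smoothness restores the saving for halfspaces.

1. **Worst case.** There is an explicit $Q$ for which detection needs $\Omega(d^k/(\beta\log d))$ samples. For $\beta\le\log^{-3}d$ the bound is $\Omega(d^k\log(1/\beta)/\beta)$, which matches the cost of learning up to a constant factor. For constant $\beta$, the previous lower bound was $\Omega(d^{k/2})$.
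2. **Boolean data.** A bound of $d^{k-o(1)}$ holds on $\{0,1\}^d$, even for $k$-decision lists.
3. **Smoothed case.** If $Q$ is $\sigma$-smooth with respect to a Gaussian and $\beta$ is constant, then $O(\sqrt d+\log(1/\sigma))$ samples detect truncation by a halfspace. In general, $\min\{d,\log(1/\sigma)\}^{1-o(1)}$ samples are necessary.

## 1 Introduction

A distribution is *truncated* when its samples are recorded only if they fall in a survival set. Most work in truncated statistics assumes that truncation has occurred and tries to undo it. A more basic task is to find out whether it has occurred at all.

**Definition 1 (Truncation Detection; [DNS23, DLNS24]).** A detector knows a distribution $Q$ and a class of sets. It receives independent samples, either from $Q$ or from $Q_S=Q(\cdot\mid S)$ for an unknown $S$ in the class with $Q(S)\le 1-\beta$. It must decide which is the case.

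Suppose that $S$ is a degree-$k$ polynomial threshold function (PTF), with $k$ and $\beta$ constant. De, Li, Nadimpalli, and Servedio [DLNS24] observed that $O(d^k)$ samples suffice for every $Q$. Their main result reduces this to $O(d^{k/2})$ for hypercontractive i.i.d. product distributions, with a matching lower bound on the hypercube.

Lee, Mehrotra, and Zampetakis [LMZ26] went beyond product distributions by viewing truncated samples as positive examples. Their detector learns $S$ and checks its mass. They remark that this approach gives up the square-root saving [LMZ26, Section 1.3.2].

The saving is more robust than hypercontractivity suggests. It survives even on the standard hard instance for learning, the uniform distribution on a shattered set, where counting collisions detects truncation. This leads to our question:

> *Is the square-root saving available under every distribution? If not, how much regularity does it need?*

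**Our Contribution.** We answer the first question negatively for every degree. For halfspaces, we answer the second almost exactly, in terms of the smoothness condition of [LMZ26].

1. **Detection Can Be as Hard as Learning (Theorems 3.1 and 3.2).** We construct a distribution under which even an unbounded detector saves at most a logarithmic factor over learning. For small $\beta$, it saves at most a constant factor.
2. **Smoothness Restores the Saving (Theorem 3.3).** A halfspace can be detected with $O(\sqrt d)$ samples whenever the density of $Q$ is at most $e^{\sqrt d}$ times that of a Gaussian. The exponent $\sqrt d$ cannot be raised to $d^{1/2+c}$ for any constant $c>0$.

**Roadmap.** Sections 1.1–1.3 describe the smoothed model, the results, and an application. Sections 1.4–1.6 cover techniques, open problems, and related work. Formal statements are in Section 3 and proofs are in Sections 4 and 5.

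### 1.1 Smoothed Analysis of Truncation Detection

We measure the regularity of $Q$ by the following condition.

**Assumption 1 (Generalized Smoothness; [LMZ26]).** $Q$ is *$(\sigma,q)$-smooth* with respect to a reference distribution $D$, meaning that $Q(E)\le D(E)^{1/q}/\sigma$ for all measurable $E$. Here $q\ge1$.

Decreasing $\sigma$ only weakens the assumption, so we take $\sigma\le 1/e$. Our bounds depend on the single parameter
$$B=q\log(1/\sigma).$$
For example, a Gaussian conditioned on an arbitrary event of probability $e^{-\sqrt d}$ satisfies the assumption with $B=\sqrt d$. Such a distribution can be far from both product and hypercontractive.

### 1.2 Our Main Results

#### 1.2.1 Worst-Case Sample Complexity

**Informal Theorem 1.1 (see Theorems 3.1 and 3.2).** *For some $Q$ on $\mathbb R^d$, detecting a degree-$k$ PTF needs $\Omega(d^k/(\beta\log d))$ samples. For $\beta\le\log^{-3}d$, the worst-case sample complexity is $\Theta(d^k\log(1/\beta)/\beta)$. For distributions on $\{0,1\}^d$ and constant $\beta$, it is $d^{k-o(1)}$.*

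The detector knows $Q$ exactly, so these bounds also apply to detectors that have only sample access to $Q$, as in [LMZ26]. To our knowledge, no bound above $d^{k/2}$ was known for any fixed $Q$ and constant $\beta$, even for $k=1$.

#### 1.2.2 Smoothed Sample Complexity

**Informal Theorem 1.2 (see Theorems 3.2 and 3.3).** *Let $\beta$ be constant and let $D$ be Gaussian. Over all $Q$ satisfying Assumption 1, the worst-case sample complexity of detecting a halfspace is*
$$O\big(\sqrt d+\min\{d,B\}\big)\qquad\text{and}\qquad\Omega\big(\sqrt d+\min\{d,B\}^{1-o(1)}\big).$$
*For any log-concave $D$, $O(\sqrt d+B^2)$ samples suffice. If $B$ is also constant, then $O(d^{k/2})$ samples suffice for degree $k$.*

### 1.3 Application to Labeled Examples

Under a Gaussian marginal, about $\sqrt d$ examples suffice to tell halfspace labels from random labels [BBBY12]; see also [KV18]. Our construction shows that knowing the marginal is not enough for this. Under an explicit marginal, $\Omega(d/\log d)$ labels of a random halfspace look like fair coins. With that many examples, no learner has expected error below $\frac12-O(\sqrt{\log d/d})$ (Corollary 5.1).

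### 1.4 Technical Overview

#### 1.4.1 Challenges in Using Existing Approaches

A second-moment proof of an $n$-sample lower bound needs a random halfspace whose correlation with an independent copy is about $1/n$. The two usual constructions give correlation $1/\sqrt d$.

**Issue I (Shattered Sets Produce Collisions).** On $d$ affinely independent points, a halfspace can remove an arbitrary half. But repeated samples then become twice as likely, which is visible after $O(\sqrt d)$ draws.

**Issue II (Well-Spread Distributions Leak the Mean).** A Gaussian has no collisions. However, truncation moves its mean by a constant, which is again visible after $O(\sqrt d)$ draws.

#### 1.4.2 Our Approach: Hiding the Coordinate That Is Read

Each sample has an *address* $a$ among $m\approx d$ possibilities. The address determines the magnitudes of the coordinates, and their signs are random. The magnitudes are so far apart that one coordinate $g(a)$ decides membership in the halfspace.

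Two surviving samples with the same address agree in the sign of coordinate $g(a)$. They also agree in half of the other signs by chance, so the collision is useful only to a detector that can locate $g(a)$. We make the map $g$ depend on the halfspace, and every increasing map can be realized in this way.

It remains to find a random increasing map with range $O(m)$ that rarely meets an independent copy. A walk with bounded steps has about $\sqrt m$ meetings. A walk whose steps are spread over all dyadic scales has $O(\log^2m)$.

For Boolean and smooth data, the magnitudes must have short descriptions. There we replace the walk by random shifts along a shallow tree.

#### 1.4.3 Detection under Smoothness

Smoothness confines irregular behavior to a subspace $W$ of dimension $O(B)$. We clip the part of the unknown linear function that lies in $W$, which leaves its sign mostly unchanged. It follows that truncation either moves the mean outside $W$ or changes the mass of a halfspace with normal in $W$. The two effects are tested separately, so their costs add.

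### 1.5 Takeaways and Open Problems

Low degree alone does not make detection much easier than learning. The saving also needs some regularity of the distribution, although for halfspaces very little is enough. Three questions remain.

**Open Problem 1.** For constant $\beta$, is the worst-case sample complexity for halfspaces $\Theta(d)$? Our bounds differ by a factor of $\log d$.

**Open Problem 2.** For $k\ge2$ and a Gaussian reference, do $(\sqrt d+\mathrm{poly}(B))^k$ samples suffice? Our upper bound for these degrees is exponential in $B$.

**Open Problem 3.** Can $O(\sqrt d+B)$ samples be achieved in polynomial time? Our detector searches over the halfspaces of an $O(B)$-dimensional space.

### 1.6 Related Work

**Detecting Truncation.** De, Nadimpalli, and Servedio [DNS23] showed that detecting convex truncation of a Gaussian takes $\Theta(d)$ samples. The work [DLNS24] poses the broad question of which distributions and classes make detection cheaper than learning.

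**Testing Halfspaces.** Distribution-free halfspace testing needs nearly $d$ samples [BFH21, CP22, CFHPS26]. The last of these works also proves an $\Omega(d)$ bound for testing whether an unknown distribution is supported on a halfspace. Its alternatives are slab distributions, which are not halfspace truncations of the null. Distribution-robust testers need about $d^{2/3}$ samples or more [CFHS26]. All these bounds hide the underlying distribution from the tester, whereas ours is fixed and known.

**Sources of Our Tools.** The second-moment method for mixtures is standard [IS03]. Bounding a second moment through the meetings of two random paths comes from directed polymers [Bol89]. Our spread condition is a finite version of the exponential intersection tails of Benjamini, Pemantle, and Peres [BPP98]. Making one term dominate is the usual way to write decision lists [Riv87] as threshold functions, and our selectability condition is a strict form of cyclic monotonicity [Roc66]. The mean statistic in our detector is that of [DLNS24].

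## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown. A degree-$k$ PTF is a set $\{f\ge0\}$ with $\deg f\le k$. Subscripts on $O$ and $\Omega$ list the parameters on which constants may depend. Log-concave distributions are assumed to have densities.

**Fact 2.1 (Second Moment).** Let $S$ be a random set with $Q(S)=\alpha>0$ always, and let $S'$ be an independent copy. Define
$$\mathcal M_n=\mathbb E\big[(Q(S\cap S')/\alpha^2)^n\big].$$
Expanding the squared likelihood ratio gives $\chi^2(\mathbb E\,Q_S^{\otimes n}\,\|\,Q^{\otimes n})=\mathcal M_n-1$. If $\mathcal M_n\le1.1$, the total variation distance is therefore at most $\frac12\sqrt{0.1}<\frac13$. In that case no $n$-sample test is correct with probability $2/3$ on $Q$ and on every $Q_S$.

**Fact 2.2 (Log-Concave Distributions).** There are an absolute constant $C\ge1$ and constants $C_k$ such that every isotropic log-concave $X\in\mathbb R^s$ satisfies the following.

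1. Its density is at most $C^s$. This is the slicing theorem [KL25], in its form for densities.
2. $\Pr(\|X\|\ge C(\sqrt s+y))\le e^{-y}$ for $y\ge0$ [Pao06]. For Gaussian $X$, the threshold may be replaced by $\sqrt s+\sqrt{2y}$ [Ver18].
3. If $\deg f\le k$ and $\mathbb Ef(X)^2=1$, then $\Pr(|f(X)|\le\delta)\le C_k\delta^{1/k}$ for $\delta>0$, and $\Pr(|f(X)|\ge C_ky^k)\le e^{-y}$ for $y\ge1$ [CW01].

Orthogonal projections of $X$ are again isotropic and log-concave.

## 3 Detection Model and Main Results

### 3.1 The Model

**Problem 1 (Detecting Low-Degree Truncation).** For $\beta\in(0,1/2]$, let $\mathsf n_k(Q,\beta)$ be the least number of samples with which some test, allowed to depend on $Q$,

- accepts $Q$ with probability at least $2/3$, and
- rejects $Q_S$ with probability at least $2/3$, for every degree-$k$ PTF $S$ with $\beta\le Q(S)\le1-\beta$.

The condition $Q(S)\ge\beta$ corresponds to Assumption 2 of [LMZ26]. Including it only strengthens our lower bounds.

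Degree-$k$ PTFs have VC dimension at most $\binom{d+k}{k}$. Consider the test that rejects when some PTF of mass at most $1-\beta$ contains all the samples. By the $\varepsilon$-net theorem [HW87], it gives
$$\mathsf n_k(Q,\beta)=O_k\big(d^k\log(1/\beta)/\beta\big)\qquad\text{for every }Q.\tag{1}$$
The same order of samples from $Q_S$ suffices to learn $S$ to error $\beta$, by choosing a consistent PTF of nearly minimal $Q$-mass.

**Remark (Why $Q$ Is Known).** Access to the reference $D$ cannot replace access to $Q$. If $D(S)=1/2$, then $D$ and $D_S$ are both smooth with respect to $D$. A detector that sees only $D$ cannot tell a truncated $Q=D$ from an untruncated $Q=D_S$. The approximate-sampler variant of the detector in [LMZ26] therefore needs a further hypothesis, and we compare only with the exact-sampler version.

### 3.2 Main Results

**Theorem 3.1 (Worst-Case Lower Bound).** *For all $k\ge1$, $d\ge12k$, and $\beta\in(0,1/2]$, there is a finitely supported $Q$ on $\mathbb R^d$ with*
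$$\mathsf n_k(Q,\beta)=\Omega_k\left(\frac{d^k}{\beta}\,\log\Big(1+\frac1{\sqrt\beta\,\log d}\Big)\right).$$

The logarithm is always $\Omega(1/\log d)$. For $\beta\le\log^{-3}d$ it is at least $\frac16\log(1/\beta)$, so the bound matches (1).

**Theorem 3.2 (Boolean and Smooth Lower Bounds).** *For every $k\ge1$ there is $c_k$ such that the following hold with $\nu(t)=t^k\exp(-c_k\log^{2/3}t)$.*

1. *For every $d\ge2$, some $Q$ on $\{0,1\}^d$ has $\mathsf n_k(Q,1/2)\ge\nu(d)$. This holds even if $S$ is promised to be a $k$-decision list.*
2. *If $\min\{d,B\}\ge2$, then some $Q$ satisfying Assumption 1 with $D=\mathcal N(0,I_d)$ has $\mathsf n_k(Q,1/2)\ge\nu(\min\{d,B\})$.*

**Theorem 3.3 (Detection under Smoothness).** *Suppose that Assumption 1 holds.*

1. *If $D$ is Gaussian, then $\mathsf n_1(Q,\beta)=O(\sqrt d/\beta^3+B/\beta^4)$.*
2. *If $D$ is log-concave, then $\mathsf n_1(Q,\beta)=O(\sqrt d/\beta^3+B^2/\beta^4)$.*
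3. *If $D$ is log-concave, then $\mathsf n_k(Q,\beta)=O_{k,B,\beta}(d^{k/2})$ for every $k$.*

Informal Theorem 1.2 follows from these results, (1), and the Gaussian lower bound $\Omega(\sqrt d)$ recalled in Appendix A.

## 4 Proofs of Main Results

**Outline of this section.** Section 4.1 reduces the lower bounds to constructing a combinatorial object that we call a selector. Sections 4.2 and 4.3 construct two selectors. Section 4.4 proves the upper bounds.

### 4.1 From Selectors to Hard Instances

**Definition 2 (Selector).** Let $A$ be a set of $m$ *addresses* and let $I$ be a finite set. Fix integer *scores* $s_\ell(a,i)$ for $\ell\in[k]$, $a\in A$, and $i\in I$. For $j\in I^k$, put $s(a,j)=\sum_\ell s_\ell(a,j_\ell)$.

A map $g:A\to I^k$ is *selectable* if there are integer *prices* $\rho(a)$ such that
$$s(a,g(a))-\rho(a)>s(a,g(a'))-\rho(a')\qquad\text{for all }a'\ne a.\tag{2}$$
A *$\theta$-spread selector* is a distribution over selectable maps such that $\mathbb Ee^{\theta Z}\le1.1$, where $Z=|\{a:g(a)=g'(a)\}|$ for independent draws $g,g'$.

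The scores are fixed and determine $Q$. The prices depend on $g$ and enter only the PTF.

**The Distribution.** Fix an integer $M\ge2$, and let $\omega=e^{2\pi\sqrt{-1}/M}$ and $\lambda=2^kmM^2$. Draw the following independently:

- a uniform address $a\in A$;
- uniform phases $\phi_{\ell,i}\in\mathbb Z_M$;
- factors $U_{\ell,i}\in[1/2,1]$, which equal $1$ unless stated otherwise.

Set
$$r_{\ell,i}=U_{\ell,i}\lambda^{s_\ell(a,i)},\qquad z_{\ell,i}=r_{\ell,i}\,\omega^{\phi_{\ell,i}}.$$
Let $Q$ be the law of $(r,\operatorname{Re}z,\operatorname{Im}z)\in\mathbb R^{3k|I|}$.

For $j\in I^k$, write $\Phi_j=\sum_\ell\phi_{\ell,j_\ell}\in\mathbb Z_M$. These variables are uniform. They are pairwise independent, because for $j\ne j'$ some summand of $\Phi_j$ does not occur in $\Phi_{j'}$.

**The Truncation Set.** Draw $g$ from the selector, with prices $\rho$, and independently draw a uniform $c\in\mathbb Z_M^A$. Let $\tau=\cos^2(\pi/M)$ and $S=\{f\ge0\}$, where
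$$f=\sum_{a'\in A}\lambda^{-\rho(a')}\Big(\tau\prod_{\ell=1}^k r_{\ell,g(a')_\ell}-\operatorname{Re}\Big(\omega^{-c_{a'}}\prod_{\ell=1}^kz_{\ell,g(a')_\ell}\Big)\Big).\tag{3}$$
This is a real homogeneous polynomial of degree $k$.

**Lemma 4.1 (One Term Decides).** *A sample with address $a$ lies in $S$ if and only if $\Phi_{g(a)}\ne c_a$. In particular, $Q(S)=1-1/M$.*

*Proof.* The term of (3) indexed by $a'$ equals
$$\lambda^{s(a,g(a'))-\rho(a')}\cdot\prod_\ell U_{\ell,g(a')_\ell}\cdot\Big(\tau-\cos\frac{2\pi(\Phi_{g(a')}-c_{a'})}{M}\Big).$$
The last factor equals $-\sin^2(\pi/M)$ if $\Phi_{g(a')}=c_{a'}$. Otherwise it lies in $[\sin^2(\pi/M),2]$.

Let $e_0=s(a,g(a))-\rho(a)$. Since $\sin(\pi/M)\ge2/M$, the term $a'=a$ has absolute value at least $4\cdot2^{-k}M^{-2}\lambda^{e_0}$. By (2) and integrality, the other terms have total absolute value at most $2m\lambda^{e_0-1}=2\cdot2^{-k}M^{-2}\lambda^{e_0}$. So the term $a'=a$ determines the sign. ∎

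**Lemma 4.2 (Indistinguishability).** *If the selector is $\theta$-spread, then $\mathcal M_n\le1.1$ whenever*
$$n\le\frac{mM}4\log\big(1+\sqrt{M\theta}\big).\tag{4}$$

*Proof.* Let $p=1/M$, and let $S,S'$ come from independent pairs $(g,c)$ and $(g',c')$. Put $\xi_a=\mathbf 1\{c_a=c'_a\}$. The $\xi_a$ are independent Bernoulli$(p)$ variables, independent of $g$ and $g'$.

Condition on the address $a$ of a sample. If $g(a)\ne g'(a)$, pairwise independence shows that the sample lies in $S\cap S'$ with probability $(1-p)^2$. If $g(a)=g'(a)$, this probability is $1-2p+p\xi_a=(1-p)^2+p(\xi_a-p)$. Hence
$$\frac{Q(S\cap S')}{(1-p)^2}=1+\frac{p}{m(1-p)^2}\sum_{a:\,g(a)=g'(a)}(\xi_a-p).$$

Let $\kappa=np/(m(1-p)^2)\le4n/(mM)$. We have $(1+y)^n\le e^{ny}$ for $y\ge-1$, and $\mathbb Ee^{\kappa(\xi_a-p)}\le\exp(p(e^\kappa-1-\kappa))$. Averaging over $c,c'$ therefore gives
$$\mathcal M_n\le\mathbb E\exp\big(p(e^\kappa-1-\kappa)Z\big).$$
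With $y=\sqrt{M\theta}$, condition (4) gives $\kappa\le\log(1+y)$. Thus $e^\kappa-1-\kappa\le y-\log(1+y)\le M\theta$, and so $\mathcal M_n\le\mathbb Ee^{\theta Z}\le1.1$. ∎

### 4.2 Proof of Theorem 3.1 (Worst-Case Lower Bound)

**Lemma 4.3 (Random-Walk Selector).** *Let $b\ge4$ be an integer, $m=\lfloor b^k/2\rfloor$, and $L=\lceil\log_2m\rceil$. There is a $\theta$-spread selector with $m$ addresses, $|I|=b$, and $\theta=1/(400L^2)$.*

*Proof of Theorem 3.1.* Take $b=\lfloor d/(3k)\rfloor$ and $M=\lfloor1/\beta\rfloor$, and pad the samples with zeros to dimension $d$. Lemma 4.1 gives $Q(S)\in[1/2,1-\beta]$. By Lemmas 4.2 and 4.3 and Fact 2.1,
$$\mathsf n_k(Q,\beta)>\frac{mM}4\log\Big(1+\frac{\sqrt M}{20L}\Big).$$
Here $m=\Omega_k(d^k)$, $M\ge1/(2\beta)$, and $L=O_k(\log d)$. The theorem follows because $\log(1+cy)\ge c\log(1+y)$ for $c\in[0,1]$. ∎

*Proof of Lemma 4.3.* Let $A=[m]$ and $I=\{0,\dots,b-1\}$. Identify $I^k$ with $\{0,\dots,b^k-1\}$ through base-$b$ expansions. The scores $s_\ell(a,i)=2ai\,b^{\ell-1}$ give $s(a,j)=2aj$.

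**Step A (Increasing maps are selectable).** For a strictly increasing $g$, set $\rho(1)=0$ and
$$\rho(t+1)-\rho(t)=(2t+1)\big(g(t+1)-g(t)\big).$$
As $t$ increases by one, $2a\,g(t)-\rho(t)$ changes by $(2a-2t-1)(g(t+1)-g(t))$. This is positive for $t<a$ and negative for $t\ge a$, which proves (2).

**Step B (The walk).** Let $Y$ equal $2^h$ with probability $2^{-h}/(4L)$ for each $0\le h<L$, and let it be $0$ otherwise. Then $\Pr(Y=0)\ge1/2$ and $\mathbb EY=1/4$. With independent copies $Y_t$, put
$$g(a)=a-1+Y_1+\dots+Y_a.$$
The selector is the law of $g$ conditioned on $Y_1+\dots+Y_m\le m$. By Markov's inequality, this event has probability at least $3/4$. On it, $g$ is strictly increasing and $g(m)\le2m-1<b^k$. Until the last step we work with unconditioned walks.

**Step C (Meeting probabilities).** Let $P_t$ be the probability that two independent sums of $t$ copies of $Y$ are equal. If $\varphi$ is the characteristic function of $Y$, then
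$$P_t=\frac1\pi\int_0^\pi|\varphi(u)|^{2t}\,du.$$
For $u\in[\pi2^{-L},\pi]$, choose $0\le h<L$ with $2^hu\in[\pi/2,\pi]$. Let $Y'$ be an independent copy of $Y$. Keeping only the outcomes with $\{Y,Y'\}=\{0,2^h\}$ gives
$$1-|\varphi(u)|^2=\mathbb E\big[1-\cos u(Y-Y')\big]\ge\frac{2^{-h}}{4L}\ge\frac u{4\pi L}.$$
Consequently,
$$P_t\le2^{-L}+\frac1\pi\int_0^\infty e^{-tu/(4\pi L)}\,du=2^{-L}+\frac{4L}t.$$
Summing over $t$, we get $G:=\sum_{t=1}^mP_t\le1+4L(1+L)\le9L^2$.

**Step D (Spread).** Let $\eta=e^\theta-1\le2\theta$, so that $\eta G\le0.045$. Expand $e^{\theta Z}=\prod_a(1+\eta\mathbf 1\{g(a)=g'(a)\})$. Independence of the increments gives
$$\mathbb E[e^{\theta Z}-1]=\sum_{r\ge1}\eta^r\sum_{a_1<\dots<a_r}P_{a_1}P_{a_2-a_1}\cdots P_{a_r-a_{r-1}}\le\sum_{r\ge1}(\eta G)^r<0.05.$$
Since $e^{\theta Z}-1\ge0$, conditioning both walks multiplies this expectation by at most $16/9$. It therefore stays below $0.1$. ∎

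### 4.3 Proof of Theorem 3.2 (Boolean and Smooth Lower Bounds)

The scores in Lemma 4.3 are polynomially large in $m$. The next selector has scores of size $m^{o(1)}$.

**Lemma 4.4 (Tree Selector).** *For every positive multiple $L$ of $k$, there is a $\theta$-spread selector with scores in $\{0,\dots,R\}$, where*
$$m=2^{L^3},\qquad|I|=2^{(L^3+L^2)/k},\qquad R=2^{O(L^2)},\qquad\theta=2^{-O(L^2)}.$$

*Proof of Theorem 3.2.* Use this selector with $M=2$. Then $\tau=0$ and $\omega=-1$, so (3) involves only the $d_0=k|I|$ real coordinates $z_{\ell,i}$. The right side of (4) is $2^{L^3-O(L^2)}$. The two encodings below preserve $Q(S)$ and $Q(S\cap S')$, and hence preserve this lower bound.

**Case A (Boolean data).** Encode a sample by the bits
$$y_{\ell,i,s,e}=\mathbf 1\{s_\ell(a,i)=s,\ \phi_{\ell,i}=e\},\qquad0\le s\le R,\quad e\in\mathbb Z_2.$$
There are $T_L=2d_0(R+1)$ bits. Each $z_{\ell,i}=\sum_{s,e}(-1)^e\lambda^sy_{\ell,i,s,e}$ is linear in them, so $S$ remains a degree-$k$ PTF. If $T_L\le d$, pad with zeros.

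On the support of $Q$, the set $S$ is also a $k$-decision list. For each $a'$ and each choice of $(s_\ell,e_\ell)_{\ell\le k}$, form the rule
$$\text{if }\ \bigwedge\nolimits_\ell y_{\ell,g(a')_\ell,s_\ell,e_\ell}\ \text{ then output }\ \mathbf 1\Big\{\sum\nolimits_\ell e_\ell\ne c_{a'}\Big\}.$$
Sort the rules by decreasing $\sum_\ell s_\ell-\rho(a')$. Exactly one rule fires for each $a'$, and by (2) the first has $a'=a$.

**Case B (Smooth data).** Take the $U_{\ell,i}$ uniform on $[1/2,1]$, and encode a sample by $\lambda^{-R}z$. Given the address and phases, the coordinates are independent. Each is uniform on a subinterval of $[-1,1]$ of length at least $\lambda^{-R}/2$.

The standard Gaussian density on $[-1,1]$ exceeds $2/9$. So the density ratio to $\mathcal N(0,I_{d_0})$ is at most $e^{T_L}$, where now $T_L=d_0\log(9\lambda^R)\ge d_0$. If $T_L\le\min\{d,B\}$, pad with independent standard Gaussians. Then
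$$Q(E)\le Q(E)^{1/q}\le\big(e^BD(E)\big)^{1/q}=D(E)^{1/q}/\sigma.$$

**Choice of $L$.** In both cases, $2^{L^3/k}\le T_L\le2^{L^3/k+O_k(L^2)}$. Let $t=d$ in Case A and $t=\min\{d,B\}$ in Case B. Take the largest multiple $L$ of $k$ with $T_L\le t$.

Then $L=O_k(\log^{1/3}t)$, and $t<T_{L+k}$ gives $L^3\ge k\log_2t-O_k(L^2)$. The lower bound is therefore at least $\nu(t)$. If no such $L$ exists, then $t=O_k(1)$, and a large enough $c_k$ makes the claim trivial. ∎

*Proof of Lemma 4.4.* Let $V=\{0,\dots,2^L-1\}^L$ and $K=|V|=2^{L^2}$. Addresses are sequences $a=(a_1,\dots,a_L)\in V^L$. For every sequence $v$ over $V$ of length less than $L$, draw an independent uniform shift $w(v)\in V$. Define $g(a)$ to have the blocks
$$a_h+w(a_{<h}),\qquad h=1,\dots,L.$$
Thus $g(a)$ consists of $L^2$ digits in $\{0,\dots,2^{L+1}-1\}$. Splitting the digit positions into $k$ equal groups identifies the set of all such strings with $I^k$, where $|I|$ is as stated.

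**Step A (Selectability).** Put $\Lambda=2L4^L+1$. For a string $j$ with blocks $j^{(1)},\dots,j^{(L)}$, define
$$s(a,j)=\sum_h2\Lambda^{L-h}\langle a_h,j^{(h)}\rangle,\qquad\rho(a')=\sum_h\Lambda^{L-h}\|a'_h\|^2.$$
The score is a sum over the digits of $j$, and $s_\ell$ collects the digits in group $\ell$. All scores lie between $0$ and $R=2\Lambda^L$. We have
$$s(a,g(a'))-\rho(a')=\sum_h\Lambda^{L-h}\Big(\|a_h\|^2-\|a_h-a'_h\|^2+2\langle a_h,w(a'_{<h})\rangle\Big).$$

Compare $a'\ne a$ with $a'=a$, and let $h_0$ be the first level at which they differ. The brackets before $h_0$ are unchanged. The bracket at $h_0$ drops by at least $1$. Each later bracket rises by at most $\Lambda-1$, for a total gain of at most $\Lambda^{L-h_0}-1$. This proves (2).

**Step B (Spread).** We have $g(a)=g'(a)$ exactly when $w$ and $w'$ agree on every proper prefix of $a$. So $Z$ is distributed as $Z_L$ in the following recursion. Start with $Z_0=1$. With probability $1/K$, the variable $Z_{h+1}$ is a sum of $K$ independent copies of $Z_h$, and otherwise it is $0$.

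Let $\theta=1/(40KL)$ and $y_h=\mathbb Ee^{\theta Z_h}-1$, so that $y_0\le1/(20KL)$. As long as $y_h\le1/(10KL)$,
$$y_{h+1}=\frac{(1+y_h)^K-1}K\le y_h(1+Ky_h)\le y_h\Big(1+\frac1{10L}\Big).$$
By induction, $y_h\le e^{1/10}y_0\le1/(10KL)$ for all $h\le L$. In particular, $y_L\le0.1$. ∎

### 4.4 Proof of Theorem 3.3 (Detection under Smoothness)

We first give a detector for distributions that are well behaved outside a small subspace. We then show that smooth distributions have this property.

**Definition 3 (Regularity).** Let $\Gamma\ge1\ge\delta>0$. A distribution $Q$ on $\mathbb R^N$ is *$(r,\Gamma,\delta)$-regular* if there is a subspace $W$ of dimension at most $r$ such that every unit vector $v\perp W$ satisfies:

- **(R1)** $\mathbb E_Q\langle v,x\rangle^2\le\Gamma$;
- **(R2)** $Q(|u(x)+\langle v,x\rangle|\le\delta)\le1/2$ for every affine function $u$ with gradient in $W$.

Let $\Pi$ be the projection onto $W^\perp$. Put $\gamma_1=\beta\delta/8$ and $\gamma_2=\beta^2\delta^2/(144\Gamma)$.

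**Lemma 4.5 (Truncation Leaves One of Two Traces).** *Let $Q$ be regular, and let $P=Q_S$ for a halfspace $S$ with $\beta\le Q(S)\le1-\beta$. Then at least one of the following holds.*

1. $\|\mathbb E_P\Pi x-\mathbb E_Q\Pi x\|\ge\gamma_1$.
2. *Some halfspace $H$ with normal in $W$ has $P(H)-Q(H)\ge\gamma_2$.*

*Proof.* If the normal of $S$ lies in $W$, take $H=S$. Otherwise write $S=\{f\ge0\}$ with $f=u+y$, where $u$ is affine with gradient in $W$ and $y=\langle v,x\rangle$ for a unit $v\perp W$.

Let $t_0=8\Gamma/(\beta\delta)$ and $t_1=t_0+\delta$. Let $\bar u$ be $u$ clipped to $[-t_1,t_1]$, and put $F=\bar u+y$. The function $\psi=\mathbf 1_S-Q(S)$ is positive exactly on $S$ and satisfies $\beta\le|\psi|\le1$. We claim that
$$\psi F\ge\beta\min\{|f|,\delta\}\ \text{ if }|y|\le t_0,\qquad\qquad\psi F\ge-|y|\ \text{ always}.$$

If $|u|\le t_1$, then $F=f$ and both claims hold. Suppose that $u>t_1$; the case $u<-t_1$ is symmetric. When $|y|\le t_0$ we have $f\ge F\ge\delta$, which gives the first claim. For the second, either $\psi>0$ and $F\ge-|y|$, or $\psi<0$ and $F\le f<0$.

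By (R1), $Q(|y|>t_0)\le\Gamma/t_0^2\le1/8$ and $\mathbb E_Q[|y|\mathbf 1\{|y|>t_0\}]\le\Gamma/t_0=\beta\delta/8$. Together with (R2), this yields
$$\mathbb E_Q[\psi F]\ge\beta\delta\Big(\frac12-\frac18\Big)-\frac{\beta\delta}8=2\gamma_1.$$
Hence $\mathbb E_PF-\mathbb E_QF=\mathbb E_Q[\psi F]/Q(S)\ge2\gamma_1$.

If $y$ contributes at least $\gamma_1$ to this difference, the first conclusion holds. Otherwise $\bar u$ does. Since $\bar u+t_1=\int_{-t_1}^{t_1}\mathbf 1\{u\ge t\}\,dt$, some $H=\{u\ge t\}$ then has $P(H)-Q(H)\ge\gamma_1/(2t_1)\ge\gamma_2$. ∎

> **Algorithm 1 (Two-Test Detector).**
> 1. Draw two batches of $n$ samples. Let $\mu_1,\mu_2$ be the batch averages of $\Pi x-\mathbb E_Q\Pi x$.
> 2. Reject if $\langle\mu_1,\mu_2\rangle\ge\gamma_1^2/2$.
> 3. Reject if the empirical mass of some halfspace with normal in $W$ exceeds its $Q$-mass by at least $\gamma_2/2$.
> 4. Otherwise accept.

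**Lemma 4.6 (Guarantee of Algorithm 1).** *If $Q$ is $(r,\Gamma,\delta)$-regular on $\mathbb R^N$, then*
$$\mathsf n_1(Q,\beta)=O\Big(\frac{\Gamma\sqrt N}{\beta^3\delta^2}+\frac{\Gamma^2(r+1)}{\beta^4\delta^4}\Big).$$

*Proof.* Let $\Delta$ and $\Sigma$ be the mean and covariance of $\Pi x-\mathbb E_Q\Pi x$ under the distribution being sampled. That distribution is at most $Q/\beta$, so (R1) gives $\Sigma\preceq(\Gamma/\beta)I$. The statistic in Step 2 has mean $\|\Delta\|^2$ and variance
$$\frac{\operatorname{tr}\Sigma^2}{n^2}+\frac{2\Delta^\top\Sigma\Delta}n\le\frac{N\Gamma^2}{\beta^2n^2}+\frac{2\Gamma\|\Delta\|^2}{\beta n}.$$
Take $n$ to be at least a large multiple of $\Gamma\sqrt N/(\beta\gamma_1^2)$. By Chebyshev's inequality, with probability $0.9$ the statistic differs from its mean by less than $\frac12\max\{\|\Delta\|^2,\gamma_1^2\}$.

The halfspaces in Step 3 have VC dimension at most $r+1$. Take $n$ also to be at least a large multiple of $(r+1)/\gamma_2^2$. By uniform convergence [Ver18], with probability $0.9$ all their empirical masses have error less than $\gamma_2/2$.

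On these two events the algorithm accepts $Q$, and by Lemma 4.5 it rejects $Q_S$. ∎

*Proof of Theorem 3.3.* An affine change of variables makes $D$ isotropic. Since $B\ge q$, Assumption 1 implies that for all $y\ge0$,
$$D(E)\le e^{-B(1+y)}\quad\Longrightarrow\quad Q(E)\le e^{-y}.\tag{5}$$
For Items 1 and 2, let $r_0=\lceil B\rceil$ and $r_0=\lceil B^2\rceil$ respectively. By Lemma 4.6, it suffices to show that $Q$ is $(O(r_0),O(1),\Omega(1))$-regular. If $r_0\ge d$, take $W=\mathbb R^d$. Otherwise we build $W$ in two steps.

**Step A (Removing directions with large second moment).** Let $\Pi_0$ be any orthogonal projection of rank $r_0$. By Fact 2.2(2), there is an absolute constant $C'$ such that
$$D\big(\|\Pi_0x\|\ge C'\sqrt{r_0}\,(1+y)\big)\le e^{-B(1+y)}\qquad\text{for all }y\ge0.$$
Applying (5) and integrating gives $\mathbb E_Q\|\Pi_0x\|^2\le\Gamma r_0$ for an absolute constant $\Gamma$.

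Apply this to the span $W_0$ of the top $r_0$ eigenvectors of $\mathbb E_Qxx^\top$. It shows that the $r_0$-th largest eigenvalue is at most $\Gamma$. So (R1) holds for every $W\supseteq W_0$.

**Step B (Removing concentrated directions).** Let $\delta=1/(32eC)$, with $C$ from Fact 2.2, and start from $W=W_0$. While (R2) fails for some pair $(u,v)$, record the function $u+\langle v,x\rangle$ and add $v$ to $W$. We show that this stops in fewer than $4s$ steps, where $s=\lceil3B\rceil$.

Suppose that $4s$ functions have been recorded. Let $E$ be the event that at least $s$ of them lie in $[-\delta,\delta]$. Under $Q$, the expected number that do so exceeds $2s$. This expectation is also at most $s+3sQ(E)$, so $Q(E)>1/3$.

Each recorded gradient is at distance $1$ from a subspace containing all earlier gradients. Hence any $s$ of the gradients span a parallelepiped of volume at least $1$. Within their span, the region where all $s$ corresponding functions lie in $[-\delta,\delta]$ has volume at most $(2\delta)^s$. Fact 2.2(1) and a union bound give
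$$D(E)\le2^{4s}(2C\delta)^s=e^{-s}\le e^{-3B}.$$
By (5), $Q(E)\le e^{-2}<1/3$, a contradiction. Thus $\dim W\le r_0+4s=O(r_0)$, which proves Items 1 and 2.

**Step C (Higher degree).** Let $p_1,\dots,p_N$ be an orthonormal basis, in $L^2(D)$, of the mean-zero polynomials of degree at most $k$. Here $N=O_k(d^k)$. The map $p=(p_1,\dots,p_N)$ turns degree-$k$ PTFs into halfspaces.

Fix a unit vector $v\in\mathbb R^N$. By Fact 2.2(3) and (5), $Q(|\langle v,p\rangle|\ge C_kB^k(1+y)^k)\le e^{-y}$ for all $y\ge0$. Hence $\mathbb E_Q\langle v,p\rangle^2=O_k(B^{2k})$.

For any constant $u$, the polynomial $u+\langle v,p\rangle$ has $L^2(D)$ norm at least $1$. Choose $\delta\le1$ with $C_k\delta^{1/k}\le e^{-2B}$. Then Fact 2.2(3) and (5) give $Q(|u+\langle v,p\rangle|\le\delta)\le1/e$.

The image of $Q$ under $p$ is therefore regular with $W=\{0\}$, and Lemma 4.6 proves Item 3. ∎

## 5 Application to Labeled Examples

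Take $Q$ and the random set $S$ from Theorem 3.1 with $\beta=1/2$, or from Theorem 3.2. Let $n_0$ be the right side of (4). In the first case, $n_0=\Omega_k(d^k/\log d)$.

**Corollary 5.1 (Labels Look Like Coins).** *Consider independent examples $(x,\mathbf 1_S(x))$ with $x\sim Q$.*

1. *For $n\le n_0$, no test distinguishes $n$ such examples from examples labeled by fair coins while being correct with probability $2/3$ in both cases.*
2. *For $1\le n\le n_0/2$, every learner given $n$ examples has expected error at least $\frac12-\frac1{4\sqrt n}$.*

*Proof.* Relative to fair-coin labels, one example $(x,y)$ has likelihood ratio $2\cdot\mathbf 1\{y=\mathbf 1_S(x)\}$. Since $Q(S)=Q(S')=1/2$, the inner product of the ratios for $S$ and $S'$ is $4Q(S\cap S')$. So the $\chi^2$-divergence for $n$ examples is again $\mathcal M_n-1\le0.1$. This proves Item 1.

For Item 2, let $H_t$ be the entropy of the $t$-th label given the $t$-th point and all earlier examples. By exchangeability, $H_t$ is nonincreasing. The KL divergence for $2n$ examples equals $\sum_{t\le2n}(\log2-H_t)$, and it is at most the $\chi^2$-divergence. Hence $\log2-H_{n+1}\le0.1/n$.

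By Pinsker's and Jensen's inequalities, the best prediction of the next label has advantage at most $\sqrt{0.05/n}<1/(4\sqrt n)$ over a fair guess. ∎

## A The Gaussian Lower Bound

Square-root lower bounds for halfspaces are due to [DNS23, DLNS24]. For completeness, we prove the version used in Informal Theorem 1.2.

Let $Q=\mathcal N(0,I_d)$ and $S=\{\langle w,x\rangle\ge0\}$, with $w$ uniform on $\{\pm1/\sqrt d\}^d$. Then $4Q(S\cap S')=1+\frac2\pi\arcsin\langle w,w'\rangle$. The second term is a symmetric random variable, and its absolute value is at most $|\langle w,w'\rangle|$. Therefore
$$\mathcal M_n\le\mathbb E\cosh\big(n\langle w,w'\rangle\big)=\cosh(n/d)^d\le e^{n^2/(2d)}.$$
Fact 2.1 now gives $\mathsf n_1(Q,1/2)>\sqrt d/3$. ∎
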